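\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{proofof}[1]{\medskip\noindent{\sc Proof of #1.}}{\hfill$\square$\medskip}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\bfe{\boldsymbol{e}}
\def\bu{\boldsymbol{u}}
\def\bv{\boldsymbol{v}}
\def\bw{\boldsymbol{w}}
\def\bI{\boldsymbol{I}}
\def\bP{\boldsymbol{P}}
\def\bT{\boldsymbol{T}}
\def\hbT{\widehat{\boldsymbol{T}}}
\def\bV{\boldsymbol{V}}
\def\bW{\boldsymbol{W}}
\def\bX{\boldsymbol{X}}
\def\bY{\boldsymbol{Y}}
\def\bZ{\boldsymbol{Z}}
\def\bDelta{\boldsymbol{\Delta}}
\def\calP{\mathcal{P}}
\def\calQ{\mathcal{Q}}
\def\scrK{\mathscr{K}}
\def\scrN{\mathscr{N}}
\def\scrU{\mathscr{U}}
\def\eps{\epsilon}

\begin{document}

\title{On Exact Tensor Completion without a Dual Certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}
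\maketitle

\begin{abstract}
A theorem of Yuan and Zhang states that an incoherent third order tensor of low rank is recovered exactly from a small random sample of its entries by minimizing the tensor nuclear norm. We give a short and elementary proof, under a weaker sample size requirement. Measuring the error in the entrywise $\ell_1$ norm reduces the problem to two norms of a single tensor of random signs, so that no dual certificate, golfing scheme or matrix concentration inequality is needed. The spectral norm of this tensor is then bounded by deleting one slice at a time, which replaces the entropy calculations of the original proof by a standard net and a harmonic sum.
\end{abstract}

\section{Introduction}

Let $\bT\in\R^{d_1\times d_2\times d_3}$ be a nonzero tensor whose entries are revealed only on a set $\Omega$, drawn uniformly among the $n$-element subsets of $[d_1]\times[d_2]\times[d_3]$. Throughout, $d=d_1+d_2+d_3$ and $D=d_1d_2d_3$, so that $D\le d^3/27$. With $\langle\cdot,\cdot\rangle$ the entrywise inner product and $\|\bu\|$ the Euclidean norm of a vector, the spectral and nuclear norms of a tensor are
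$$
\|\bX\|=\max_{\|\bu\|,\|\bv\|,\|\bw\|\le1}\langle\bX,\bu\otimes\bv\otimes\bw\rangle,
\qquad
\|\bX\|_*=\max_{\|\bY\|\le1}\langle\bX,\bY\rangle .
$$
Let $\calP_S$ set to zero all entries outside an index set $S$. The question is how large $n$ must be for $\bT$ to be the only solution of
\begin{equation}\label{eq:nnm}
\min_{\bX}\|\bX\|_*\qquad\text{subject to }\calP_\Omega\bX=\calP_\Omega\bT .
\end{equation}

The corresponding question for matrices has been studied at length. See, e.g., Cand\`es and Recht (2009), Gross (2011) and Recht (2011). For a tensor with rank parameter $r$ and coherence parameters $\mu_0,\alpha_0$, as defined in Section \ref{sec:tensor}, Yuan and Zhang (2014, Theorem 1) proved that recovery fails with probability at most $d^{-\beta}$ when
\begin{equation}\label{eq:yz}
n\ge c_0\delta_2^{-1}\Big[\sqrt{q_1^*(1+\beta)\delta_1^{-1}D}+q_1^*d^{1+\delta_1}+q_2^*d^{1+\delta_2}\Big].
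\end{equation}
Here $c_0$ is a numerical constant, $\beta>0$, $\delta_1,\delta_2\in[1/\log d,1/2]$, and
$$
q_1^*=(\beta+\log d)^2\alpha_0^2r\log d,\qquad q_2^*=(1+\beta)\mu_0^2r^2\log d .
$$

Their proof has two parts. The first establishes an injectivity property of $\calP_\Omega$ and builds an approximate dual certificate by the golfing scheme of Gross (2011), using matrix Bernstein inequalities. The second bounds the spectral norm of a sparse random tensor through a dyadic decomposition of rank-one tensors and entropy estimates for the resulting blocks. There are now several other routes to bounds of this second kind, and some give sharp results. They include multiscale decompositions of the test vectors (Nguyen, Drineas and Tran, 2015), chaining (Boedihardjo, 2024; Dai and Wang, 2026), and the separation of light and heavy terms (Zhou and Zhu, 2026; Lin and Lu, 2026). See also Lucca and Pesenti (2026). Each of these has a substantial proof of its own, and substituting one of them leaves the first part in place.

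We replace both parts. For the first, we normalize the error $\bDelta$ of a solution of (\ref{eq:nnm}) in the entrywise $\ell_1$ norm. Symmetrization then shows that $\bDelta$ is unlikely to vanish on $\Omega$, provided that two norms of a tensor of random signs are small. For the second, we observe that every block of a tensor has a slice whose removal barely lowers the squared spectral norm, and we add up the losses. The only outside facts used are the scalar inequalities of Bernstein, Chernoff and Hoeffding and the volume bound for nets. They are stated where they are needed, and can be found in Vershynin (2018). The argument proves more than (\ref{eq:yz}): the factors $\delta_2^{-1}$ and $d^{\delta_2}$ disappear, as does one factor $\beta+\log d$ in $q_1^*$.

Several ingredients are borrowed. The algebra of Section \ref{sec:tensor} is due to Yuan and Zhang (2014, 2016), and we follow them in counting sample points along fibers. Lemma \ref{lm:sym} combines the double sampling of Vapnik and Chervonenkis (1971) with an easy case of the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). Its use with the $\ell_1$ norm is modeled on work on sampling subspaces of $L_1$ (Talagrand, 1990; Cohen and Peng, 2015). Bounding an empirical process from below on a cone of possible errors is a familiar strategy in other recovery problems. See, e.g., Negahban and Wainwright (2012) and Tropp (2015). The nearest relatives of our deletion argument are the passage from the $\ell_\infty\to\ell_2$ norm of a matrix to its spectral norm by discarding columns (Le, Levina and Vershynin, 2017; Rebrova and Vershynin, 2018), and the removal of small coordinates of a maximizer in Lin and Lu (2026). Finally, Yan et al.\ (2026) and Hariri (2026) recently removed the extra logarithm from the sample size for matrix completion. We have not compared our argument with their proofs, and we claim nothing new for matrices.

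Section \ref{sec:tensor} contains the facts about tensors that we need. In Section \ref{sec:main} we state the theorem and derive it from two concentration inequalities, which are proved in Sections \ref{sec:low} and \ref{sec:sparse}. Section \ref{sec:disc} has some closing comments.

\section{Tensor Preliminaries}\label{sec:tensor}

Write $\|\bX\|_1$, $\|\bX\|_{\rm HS}$ and $\|\bX\|_{\max}$ for the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms of the entries of $\bX$. For $\omega=(a,b,c)$, let $\bfe_\omega=\bfe_a\otimes\bfe_b\otimes\bfe_c$, where the factors are canonical basis vectors.

\subsection{Projections}

A mode-$j$ fiber is obtained by varying the $j$th index and fixing the other two. Let $\bP_j$ be the orthogonal projection of $\R^{d_j}$ onto the span of the mode-$j$ fibers of $\bT$, let $r_j$ be its rank, and put $\bP_j^\perp=\bI-\bP_j$. The rank parameter of $\bT$ is
$$
r=\sqrt{(r_1r_2d_3+r_1r_3d_2+r_2r_3d_1)/d}\ \ge1 .
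$$
We use three orthogonal projections on the space of tensors:
\begin{align*}
\calQ^0&=\bP_1\otimes\bP_2\otimes\bP_3,\\
\calQ&=\calQ^0+\bP_1^\perp\otimes\bP_2\otimes\bP_3+\bP_1\otimes\bP_2^\perp\otimes\bP_3+\bP_1\otimes\bP_2\otimes\bP_3^\perp,\\
\calQ^\perp&=\bP_1^\perp\otimes\bP_2^\perp\otimes\bI+\bP_1^\perp\otimes\bP_2\otimes\bP_3^\perp+\bP_1\otimes\bP_2^\perp\otimes\bP_3^\perp .
\end{align*}
Note that $\calQ+\calQ^\perp$ is the identity, $\calQ^0\bT=\bT$ and $\calQ^\perp\bT=0$.

\subsection{Subgradients of the Nuclear Norm}

There is a tensor $\bW$ with
\begin{equation}\label{eq:W}
\bW=\calQ^0\bW,\qquad\|\bW\|=1,\qquad\langle\bW,\bT\rangle=\|\bT\|_* .
\end{equation}
To obtain one, take a maximizer in the definition of $\|\bT\|_*$ and apply $\calQ^0$, which does not increase the spectral norm. The next lemma and its proof follow Yuan and Zhang (2016, Theorem 1).

\begin{lemma}\label{lm:sub}
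If $\bW$ satisfies (\ref{eq:W}), then for every tensor $\bDelta$,
$$
\|\bT+\bDelta\|_*\ge\|\bT\|_*+\langle\bW,\bDelta\rangle+\tfrac13\|\calQ^\perp\bDelta\|_* .
$$
\end{lemma}

\begin{proofof}{Lemma \ref{lm:sub}}
Choose $\bV$ with $\|\bV\|\le1$ and $\langle\bV,\calQ^\perp\bDelta\rangle=\|\calQ^\perp\bDelta\|_*$. The right-hand side equals $\langle\bW+\frac13\calQ^\perp\bV,\bT+\bDelta\rangle$, so it suffices to show that $\|\bW+\frac13\calQ^\perp\bV\|\le1$. For unit vectors $\bu_j$, put $x_j=\|\bP_j\bu_j\|$ and $y_j=\|\bP_j^\perp\bu_j\|$. Since $x_j^2+y_j^2=1$,
$$
\big\langle\bW+\tfrac13\calQ^\perp\bV,\bu_1\otimes\bu_2\otimes\bu_3\big\rangle
\le x_1x_2x_3+\frac13\sum_{i<j}y_iy_j
\le\frac13\sum_{i<j}(x_ix_j+y_iy_j)\le1,
$$
where the last step is the Cauchy--Schwarz inequality.
\end{proofof}

\subsection{Coherence}

The two coherence measures of Yuan and Zhang (2014) are
$$
\mu(\bT)=\max_{j}\max_{a\in[d_j]}\frac{d_j}{r_j}\|\bP_j\bfe_a\|^2\ \ge1,
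\qquad
\alpha(\bT)=\sqrt{D/r}\,\|\bW\|_{\max}.
$$
If several tensors $\bW$ satisfy (\ref{eq:W}), any one of them may be fixed. The following is their Lemma 2.

\begin{lemma}\label{lm:mu}
If $\mu(\bT)\le\mu_0$, then $\|\calQ\bfe_\omega\|_{\rm HS}^2\le\mu_0^2r^2d/D$ for every $\omega$.
\end{lemma}

\begin{proofof}{Lemma \ref{lm:mu}}
For $\omega=(a_1,a_2,a_3)$, put $p_j=\|\bP_j\bfe_{a_j}\|^2\le\mu_0r_j/d_j$. The four terms of $\calQ$ have orthogonal ranges, so $\|\calQ\bfe_\omega\|_{\rm HS}^2=p_1p_2+p_1p_3+p_2p_3-2p_1p_2p_3$. This is at most $\mu_0^2(r_1r_2d_3+r_1r_3d_2+r_2r_3d_1)/D$.
\end{proofof}

\section{Exact Tensor Recovery}\label{sec:main}

\begin{theorem}\label{th:main}
There is a numerical constant $c_0$ with the following property. Let $\bT$ have rank parameter $r$, with $\mu(\bT)\le\mu_0$ and $\alpha(\bT)\le\alpha_0$. Let $\beta,\delta>0$, and put
$$
q_1=(\beta+\log d)\alpha_0^2r\log d,\qquad q_2=(1+\beta)\mu_0^2r^2\log d .
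$$
If $\Omega$ is a uniformly random $n$-element subset of $[d_1]\times[d_2]\times[d_3]$ and
\begin{equation}\label{eq:n}
n\ge c_0\Big[\sqrt{q_1(1+\beta)\delta^{-1}D}+q_1d^{1+\delta}+q_2d\Big],
\end{equation}
then $\bT$ is the unique solution of (\ref{eq:nnm}) with probability at least $1-d^{-\beta}$.
\end{theorem}

Since $q_1\le q_1^*$ and $q_2=q_2^*$, condition (\ref{eq:yz}) implies (\ref{eq:n}) with $\delta=\delta_1$. Thus Theorem \ref{th:main} contains the theorem of Yuan and Zhang for all values of its parameters. Taking $\delta=1/\log d$, we see that
$$
n\ge C_{\mu_0,\alpha_0,\beta}\Big[(\log d)^{3/2}\sqrt{rD}+\big\{r(\log d)^2+r^2\log d\big\}d\Big]
$$
is sufficient. This also covers the special case displayed in their theorem, which has the exponent $3$ in place of the exponents $3/2$ and $2$ on $\log d$.

\subsection{Recovery without a Dual Certificate}

Suppose that (\ref{eq:nnm}) has a solution $\hbT\ne\bT$, and let $\bDelta=\hbT-\bT$. Then $\bDelta$ vanishes on $\Omega$ and $\|\bT+\bDelta\|_*\le\|\bT\|_*$. By Lemma \ref{lm:sub},
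$$
\|\calQ^\perp\bDelta\|_*\le-3\langle\bW,\bDelta\rangle\le3\|\bW\|_{\max}\|\bDelta\|_1\le3\alpha_0\sqrt{r/D}\,\|\bDelta\|_1 .
$$
Hence recovery can fail only if some member of the deterministic set
$$
\scrK=\Big\{\bDelta:\ \|\bDelta\|_1=1,\ \ \|\calQ^\perp\bDelta\|_*\le3\alpha_0\sqrt{r/D}\Big\}
$$
vanishes on $\Omega$. This set is compact and contains $\bT/\|\bT\|_1$. For every $\bDelta\in\scrK$ and every tensor $\bZ$,
\begin{equation}\label{eq:width}
\langle\bZ,\bDelta\rangle=\langle\calQ\bZ,\bDelta\rangle+\langle\bZ,\calQ^\perp\bDelta\rangle
\le\|\calQ\bZ\|_{\max}+3\alpha_0\sqrt{r/D}\,\|\bZ\| .
\end{equation}

\subsection{Symmetrization}

Let $\omega_1,\ldots,\omega_n$ be independent and uniform on $[d_1]\times[d_2]\times[d_3]$. Enlarge $\{\omega_1,\ldots,\omega_n\}$ to a set of exactly $n$ elements by adding uniformly chosen new points. The law of the enlarged set is invariant under all permutations of the $D$ positions, so we may take this set to be $\Omega$. Let $\eps_1,\ldots,\eps_n$ be independent uniform signs, independent of the sample, and define
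\begin{equation}\label{eq:Z}
\bZ=\sum_{i=1}^n\eps_i\bfe_{\omega_i}.
\end{equation}

\begin{lemma}\label{lm:sym}
Let $F$ be the event that some $\bDelta\in\scrK$ vanishes at all of $\omega_1,\ldots,\omega_n$. Then
$$
\P(F)\le4D\ \P\Big\{\max_{\bDelta\in\scrK}\langle\bZ,\bDelta\rangle\ge\frac n{4D}\Big\}.
$$
\end{lemma}

\begin{proofof}{Lemma \ref{lm:sym}}
Let $\omega_1',\ldots,\omega_n'$ be a copy of the sample, independent of everything else. For a fixed $\bDelta\in\scrK$, the variable $U=\sum_i|\bDelta(\omega_i')|$ lies in $[0,n]$ and has mean $n/D$. Therefore
$$
\frac nD\le\frac n{2D}+n\,\P\Big\{U\ge\frac n{2D}\Big\},
\qquad\text{that is,}\qquad
\P\Big\{U\ge\frac n{2D}\Big\}\ge\frac1{2D}.
$$
On $F$, condition on the first sample and apply this to a $\bDelta$ that vanishes on it. This gives the first inequality in
\begin{align*}
\frac{\P(F)}{2D}
&\le\P\Big\{\max_{\bDelta\in\scrK}\sum_i\big(|\bDelta(\omega_i')|-|\bDelta(\omega_i)|\big)\ge\frac n{2D}\Big\}\\
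&\le2\,\P\Big\{\max_{\bDelta\in\scrK}\sum_i\eps_i|\bDelta(\omega_i)|\ge\frac n{4D}\Big\}.
\end{align*}
For the second, exchange $\omega_i$ and $\omega_i'$ whenever $\eps_i=-1$. This preserves the joint law and multiplies the $i$th summand by $\eps_i$. The resulting maximum is at most the sum of two maxima, each distributed as the one in the last line.

We now remove the absolute values one at a time. Condition on everything except $\eps_i$, and write the current sum as $f(\bDelta)+\eps_i|g(\bDelta)|$, where $g(\bDelta)=\bDelta(\omega_i)$. With $M_\pm=\max_{\scrK}(f\pm g)$, we have
$$
\max_{\scrK}(f+|g|)=\max\{M_+,M_-\},\qquad\max_{\scrK}(f-|g|)\le\min\{M_+,M_-\}.
$$
The two values of $\eps_i$ are equally likely, so replacing $|g|$ by $g$ cannot lower the probability that the maximum reaches $n/(4D)$. After $n$ replacements the sum is $\sum_i\eps_i\bDelta(\omega_i)=\langle\bZ,\bDelta\rangle$.
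\end{proofof}

Failure of recovery implies $F$. Combining Lemma \ref{lm:sym} with (\ref{eq:width}), we obtain
\begin{equation}\label{eq:key}
\P\{\text{recovery fails}\}\le4D\left[\P\Big\{\|\calQ\bZ\|_{\max}\ge\frac n{8D}\Big\}
+\P\Big\{\|\bZ\|\ge\frac n{24\alpha_0\sqrt{rD}}\Big\}\right].
\end{equation}
The next two lemmas bound the two terms. They are proved in Sections \ref{sec:low} and \ref{sec:sparse}.

\begin{lemma}\label{lm:max}
If $\mu(\bT)\le\mu_0$, then the tensor (\ref{eq:Z}) satisfies
$$
\P\Big\{\|\calQ\bZ\|_{\max}\ge\frac n{8D}\Big\}\le2D\exp\Big(-\frac n{134\,\mu_0^2r^2d}\Big).
$$
\end{lemma}

\begin{lemma}\label{lm:spec}
Let $d\ge8$ and $\theta,\delta>0$, and put $\nu=end^{1+\delta}/D+(\theta+3)/\delta$. With probability at least $1-d^{-\theta}$, the tensor (\ref{eq:Z}) satisfies
$$
\|\bZ\|\le33\sqrt{\nu(\theta+\log d)\log d}.
$$
\end{lemma}

\subsection{Proof of Theorem \ref{th:main}}

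By (\ref{eq:n}) we have $c_0\le n\le D\le d^3/27$, so $d\ge8$ when $c_0$ is large. Put $\theta=\beta+3$. Since $n\ge c_0q_2d$, Lemma \ref{lm:max} bounds the first probability in the bracket of (\ref{eq:key}) by $d^{3-c_0(1+\beta)/134}$, which is at most $d^{-\theta}$ for large $c_0$.

Next, $\theta+\log d\le3(\beta+\log d)$. By Lemma \ref{lm:spec} and (\ref{eq:n}), with probability at least $1-d^{-\theta}$,
$$
\frac{\alpha_0^2rD\,\|\bZ\|^2}{n^2}
\le3\cdot33^2\,q_1\Big(\frac{ed^{1+\delta}}n+\frac{(\beta+6)D}{\delta n^2}\Big)
\le3\cdot33^2\Big(\frac e{c_0}+\frac6{c_0^2}\Big).
$$
For large $c_0$ this is less than $24^{-2}$, so the second probability in the bracket is also at most $d^{-\theta}$. Recovery therefore fails with probability at most $8Dd^{-\beta-3}\le d^{-\beta}$. \hfill$\square$

\section{A Concentration Inequality for the Low Rank Part}\label{sec:low}

We use Bernstein's inequality: if the $\xi_i$ are independent and centered, with $|\xi_i|\le M$ and $\sum_i\E\xi_i^2\le\sigma^2$, then for $t>0$,
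$$
\P\Big\{\Big|\sum_i\xi_i\Big|\ge t\Big\}\le2\exp\Big(-\frac{t^2}{2\sigma^2+2Mt/3}\Big).
$$

\begin{proofof}{Lemma \ref{lm:max}}
Put $\kappa=\mu_0^2r^2d$ and fix $\omega$. Then $D\cdot(\calQ\bZ)(\omega)=\sum_i\xi_i$, where
$$
\xi_i=\eps_iD\langle\calQ\bfe_\omega,\bfe_{\omega_i}\rangle=\eps_iD\langle\calQ\bfe_\omega,\calQ\bfe_{\omega_i}\rangle .
$$
By Lemma \ref{lm:mu}, the first expression gives $\E\xi_i^2=D\|\calQ\bfe_\omega\|_{\rm HS}^2\le\kappa$, and the second gives $|\xi_i|\le\kappa$. Hence
$$
\P\Big\{\Big|\sum_i\xi_i\Big|\ge\frac n8\Big\}\le2\exp\Big(-\frac{n^2/64}{2n\kappa+n\kappa/12}\Big)\le2\exp\Big(-\frac n{134\kappa}\Big).
$$
A union bound over the $D$ positions $\omega$ finishes the proof.
\end{proofof}

\section{A Concentration Inequality for Sparse Tensors}\label{sec:sparse}

\subsection{Deleting slices}

For $1\le s\le d$, let $\scrU_s$ be the set of tensors $\bu_1\otimes\bu_2\otimes\bu_3$ such that
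\begin{itemize}
\item each factor has at most $s$ nonzero coordinates;
\item one factor has all its coordinates in $\{0,\pm1\}$, and the other two lie in the Euclidean unit ball.
\end{itemize}
The following inequality is deterministic.

\begin{lemma}\label{lm:del}
For any tensor $\bX$, let $\phi_s(\bX)=\max_{\bY\in\scrU_s}\langle\bX,\bY\rangle$. Then
$$
\|\bX\|^2\le3\sum_{s=1}^d\frac{\phi_s(\bX)^2}{s^2}.
$$
\end{lemma}

\begin{proofof}{Lemma \ref{lm:del}}
Consider a nonempty block of indices $S=A\times B\times C$, and let $s$ be the size of its longest side, say $s=|A|$. By the definition of the spectral norm, there are unit vectors $\bv$ and $\bw$, supported on $B$ and $C$, such that
$$
\|\calP_S\bX\|^2=\sum_{a\in A}z_a^2,\qquad\text{where }z_a=\langle\bX,\bfe_a\otimes\bv\otimes\bw\rangle .
$$
With $\bu=\sum_{a\in A}{\rm sgn}(z_a)\bfe_a$, the tensor $\bu\otimes\bv\otimes\bw$ lies in $\scrU_s$, so $\sum_{a\in A}|z_a|\le\phi_s(\bX)$. Hence $|z_{a_0}|\le\phi_s(\bX)/s$ for some $a_0\in A$. Let $S'=(A\setminus\{a_0\})\times B\times C$. Testing with the same $\bv$ and $\bw$ gives
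$$
\|\calP_{S'}\bX\|^2\ge\sum_{a\in A\setminus\{a_0\}}z_a^2\ge\|\calP_S\bX\|^2-\frac{\phi_s(\bX)^2}{s^2}.
$$
Start from the full block and repeat this step, always on a longest side, until the block is empty. For each $s$, each of the three sides shrinks from size $s$ to size $s-1$ at most once. Adding the losses proves the lemma.
\end{proofof}

\subsection{Proof of Lemma \ref{lm:spec}}

We first count the sample points on each fiber, with multiplicity. Each count $N$ is binomial with mean at most $\lambda=nd/D$, and $\nu\ge e\lambda d^\delta$. Chernoff's inequality, $\P\{N\ge\nu\}\le(e\lambda/\nu)^\nu$ for $\nu\ge\lambda$, gives $\P\{N\ge\nu\}\le d^{-\delta\nu}\le d^{-\theta-3}$. There are at most $d^2$ fibers in the three modes together. So, except with probability $d^{-\theta-1}$, no fiber holds more than $\nu$ sample points. Fix such a sample $\omega_i=(a_i,b_i,c_i)$, leaving only the signs random.

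Let $\bY=\bu\otimes\bv\otimes\bw\in\scrU_s$, and suppose for instance that $\bu$ is the factor with coordinates in $\{0,\pm1\}$. Each pair $(b,c)$ occurs at most $\nu$ times among the $(b_i,c_i)$, so
$$
\sum_i\bY(\omega_i)^2\le\sum_iv_{b_i}^2w_{c_i}^2\le\nu\sum_{b,c}v_b^2w_c^2\le\nu .
$$
Hoeffding's inequality states that $\P\{\sum_i\eps_iy_i>t\}\le e^{-t^2/(2\nu)}$ whenever $\sum_iy_i^2\le\nu$ and $t>0$. Thus
\begin{equation}\label{eq:hoeff}
\P\{\langle\bZ,\bY\rangle>t\}\le e^{-t^2/(2\nu)}\qquad\text{for every }\bY\in\scrU_s .
\end{equation}

Next we pass to a finite subset of $\scrU_s$. The unit ball of a Euclidean space of dimension at most $s$ contains a $1/2$-net with at most $5^s$ points, and the maximum of a linear functional over the ball is at most twice its maximum over the net. For each mode $j$, fix such a net in each of the at most $d^s$ coordinate subspaces of dimension $\min\{s,d_j\}$. Let $\scrN_s\subset\scrU_s$ be obtained by requiring the two factors from the unit ball to be net points. Replacing these two factors in turn shows that
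$$
\phi_s(\bZ)\le4\max_{\bY\in\scrN_s}\langle\bZ,\bY\rangle .
$$
There are three positions for the $\{0,\pm1\}$ factor, and at most $(5d)^s$ choices for each of the three factors. Since $d\ge8$, it follows that $|\scrN_s|\le3(5d)^{3s}\le d^{6s}$.

Apply (\ref{eq:hoeff}) with $t^2=2\nu(6s+\theta+2)\log d$, and take a union bound over $\bY\in\scrN_s$ and $s\le d$. Except with probability $d^{-\theta-1}$,
$$
\phi_s(\bZ)^2\le32\nu(6s+\theta+2)\log d\qquad\text{for all }s\le d .
$$
In that case Lemma \ref{lm:del} gives
$$
\|\bZ\|^2\le96\nu\log d\sum_{s=1}^d\Big(\frac6s+\frac{\theta+2}{s^2}\Big)
\le96\nu(6\log d+2\theta+10)\log d .
$$
As $\log d\ge2$, the last expression is at most $1056\,\nu(\theta+\log d)\log d$, and $1056<33^2$. The two exceptional probabilities add up to at most $2d^{-\theta-1}\le d^{-\theta}$. \hfill$\square$

\section{Discussions}\label{sec:disc}

The $\ell_1$ norm suits this problem because it is dual to the max norm, in which both coherence assumptions act: $\alpha_0$ controls $\|\bW\|_{\max}$, and $\mu_0$ controls $\|\calQ\bZ\|_{\max}$. The parameter $\delta_2$ in (\ref{eq:yz}) governs the number and size of the batches in the golfing scheme. It is absent from (\ref{eq:n}) because the sample is never divided.

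We have kept Lemma \ref{lm:spec} simple at the cost of logarithmic factors, and it is weaker than the sharp estimates of Zhou and Zhu (2026) and Lin and Lu (2026). Any better tail bound for $\|\bZ\|$ can be inserted directly into (\ref{eq:key}). The order $\sqrt D$ itself cannot be improved for the program (\ref{eq:nnm}). If every entry of $\bT$ is $1$, then $r=\mu(\bT)=\alpha(\bT)=1$ and $\|\bT\|_*=\sqrt D$, whereas the feasible tensor $\calP_\Omega\bT$ has nuclear norm at most $n$. Recovery then fails for every $\Omega$ with $n<\sqrt D$.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Boedihardjo, M.T. (2024). Injective norm of random tensors with independent entries. arXiv:2412.21193.
\item Cand\`es, E.J. and Recht, B. (2009). Exact matrix completion via convex optimization. {\it Foundations of Computational Mathematics} 9, 717--772.
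\item Cohen, M.B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. {\it Proceedings of the 47th ACM Symposium on Theory of Computing}, 183--192.
\item Dai, G. and Wang, K. (2026). Sharp injective norm bounds for inhomogeneous Gaussian tensors and sparse extensions. arXiv:2611.02813.
\item Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. {\it IEEE Transactions on Information Theory} 57, 1548--1566.
\item Hariri, E. (2026). Optimal matrix completion. arXiv:2611.40571.
\item Le, C.M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. {\it Random Structures and Algorithms} 51, 538--561.
\item Ledoux, M. and Talagrand, M. (1991). {\it Probability in Banach Spaces}. Springer.
\item Lin, Z. and Lu, H. (2026). Sharp fiber comparisons for random tensors. arXiv:2610.39389.
\item Lucca, K. and Pesenti, L. (2026). Norm bounds for sparse random tensors and spectral gap of random hypergraphs. arXiv:2607.07308.
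\item Negahban, S. and Wainwright, M.J. (2012). Restricted strong convexity and weighted matrix completion: optimal bounds with noise. {\it Journal of Machine Learning Research} 13, 1665--1697.
\item Nguyen, N.H., Drineas, P. and Tran, T.D. (2015). Tensor sparsification via a bound on the spectral norm of random tensors. {\it Information and Inference} 4, 195--229.
\item Rebrova, E. and Vershynin, R. (2018). Norms of random matrices: local and global problems. {\it Advances in Mathematics} 324, 40--83.
\item Recht, B. (2011). A simpler approach to matrix completion. {\it Journal of Machine Learning Research} 12, 3413--3430.
\item Talagrand, M. (1990). Embedding subspaces of $L_1$ into $\ell_1^N$. {\it Proceedings of the American Mathematical Society} 108, 363--369.
\item Tropp, J.A. (2015). Convex recovery of a structured signal from independent random linear measurements. In {\it Sampling Theory, a Renaissance}, Birkh\"auser, 67--101.
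\item Vapnik, V.N. and Chervonenkis, A.Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. {\it Theory of Probability and its Applications} 16, 264--280.
\item Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge University Press.
\item Yan, H., Cao, Y., Tong, Y., Zhang, Q., Lu, C., Hu, X. and Zhou, B. (2026). Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.
\item Yuan, M. and Zhang, C.-H. (2014). On tensor completion via nuclear norm minimization. arXiv preprint, May 2014 (the version cited here). Published in {\it Foundations of Computational Mathematics} 16 (2016), 1031--1068.
\item Yuan, M. and Zhang, C.-H. (2016). Incoherent tensor norms and their applications in higher order tensor completion. arXiv:1606.03504.
\item Zhou, Z. and Zhu, Y. (2026). Sharp spectral norm concentration and regularization of sparse random tensors. arXiv:2609.20520.
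\end{list}

\end{document}
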